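# SHARP SUBLINEAR LOCAL RATES OF A LINE SEARCH CUBIC REGULARIZATION ALGORITHM WITH SEMIDEFINITE HESSIAN APPROXIMATIONS UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao's line search filter cubic regularization algorithm keeps its regularization parameter bounded, requires only positive semidefinite reduced Hessian approximations, and converges superlinearly under a Dennis–Moré condition. We determine its local rate without that condition, for linear constraints and feasible starting points. Near a nondegenerate minimizer the error is $O(k^{-3/2})$, and no step size rule improves this worst-case order. The slow rate is also typical. Suppose that the reduced approximation is a $C^2$ function of the iterate and is singular but nonzero at the minimizer. Suppose also that the line search is exact, or that the smallest allowed backtracking factor exceeds $1/(2-2\mu)$, where $\mu$ is the Armijo constant. Then the error has exact order $k^{-3/2}$ for a fraction of nearby starting points that tends to one. The zero approximation, in contrast, gives linear convergence. The backtracking result extends, with other exponents, to Levenberg–Marquardt steps damped by a power of the gradient norm.

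**Keywords.** Cubic regularization; Line search; Local convergence; Lower bound; Semidefinite Hessian approximation.

**2020 MSC.** 49M37, 65K05, 90C30.

## 1. Introduction

Cubic regularization [1] and its adaptive version ARC [2] globalize Newton's method without requiring a positive definite model Hessian. When ARC rejects a step, it solves a new subproblem. Line searches have been combined with ARC to reduce this cost [3, 4]. For equality constrained problems, Pei et al. [5] joined ARC steps to the line search filter of Wächter and Biegler [6].

Gao [7] added second order corrections and an upper bound $\sigma_{\max}$ on the regularization parameter, and established superlinear convergence. The hypotheses (L1)–(L4) of [7] concern convergence to a regular, nondegenerate solution, with bounded Hessian approximations that are positive semidefinite on the null space of the constraints. The last hypothesis, (L5), is a Dennis–Moré condition [8]. Two advantages are emphasized in [7]: one subproblem is solved per iteration, and semidefiniteness replaces the uniform positive definiteness required by other line search methods.

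We ask how much of the local result survives without (L5). For linear constraints and uniformly positive definite approximations, a feasible Armijo method still converges linearly. With semidefinite approximations this is no longer so. For linear constraints, feasible starting points near a nondegenerate minimizer, and the Armijo test as read in Remark 2.1, we prove the following.

* The error is $O(k^{-3/2})$ (Theorem 3.5). No step size rule improves this order in the worst case (Example 4.1).
* Suppose that the reduced approximation is a $C^2$ function of the iterate, singular but nonzero at the solution. Then the error has exact order $k^{-3/2}$ for all but a vanishing fraction of nearby starting points. This holds for backtracking with $2(1-\mu)\tau_1>1$, where $\tau_1$ is the smallest allowed factor (Theorem 3.6), and for exact line search (Theorem 3.7).
* Linear convergence holds if the ratio in (L5) has upper limit below the smallest eigenvalue of the reduced Hessian (Corollary 3.8). It can fail at equality (Example 4.2).
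* Linear convergence is restored if $\sigma_{\max}$ is removed and the parameter is increased by a fixed factor after poor steps (Theorem 3.9).

The closest local analyses known to us concern the Levenberg–Marquardt method for problems with nonzero residual [9–11]. They give sufficient conditions for linear or faster convergence, involving the size of the residual and, in [9, 10], the rank of the Jacobian. We know of no earlier exact sublinear rate for regularized line search methods at nondegenerate minimizers. Our analysis gives one for Levenberg–Marquardt steps as well (Example 4.4).

Several ideas come from the study of steepest descent. The upper bound uses Zoutendijk's angle argument [12], and Example 4.1 uses the equality case of the Kantorovich inequality. The mechanism behind the typical rate is related to Akaike's zigzag [13], which is known to be sensitive to relaxation of the step size [14]. A fast oscillation accompanied by a slow drift also appears in [15]. The additional difficulty here is that the preconditioner degenerates at a speed set by the oscillation itself.

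Section 2 specializes the algorithm to linear constraints. Section 3 proves the rates, Section 4 gives examples, and Section 5 concludes.

**Notation:** The norm $\|\cdot\|$ is Euclidean. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Unless stated otherwise, constants depend only on the problem and on the fixed constants of the algorithm and the assumptions. They do not depend on $k$, on the starting point, or on the choices made during a run. Linear convergence means R-linear convergence.

## 2. The Algorithm under Linear Constraints

Consider
$$
\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{2.1}
$$
where $c$ is affine and its Jacobian has full row rank. Run Algorithm 1 of [7] from a feasible point, solving its subproblems exactly.

The normal steps and second order corrections vanish, and all trial points are feasible. The switching condition holds because its right-hand side is zero, and the threshold $\alpha_k^{\min}$ is zero. Thus the filter is never augmented, it rejects no point, and restoration is never called. Only the tangential step and the Armijo test remain.

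We use orthonormal coordinates on the feasible set, centered at the solution, and keep the names $x\in\mathbb R^n$ and $f$. From now on $g_k=\nabla f(x_k)$ is the reduced gradient and $H_k\succeq0$ is the reduced Hessian approximation.

We treat a family of regularizations. Fix $a\ge0$ and $0\le b\le1$ with $a+b>0$, and put
$$
m_k(d)=f(x_k)+g_k^Td+\frac12d^TH_kd+\frac{\sigma_k\|g_k\|^b}{2+a}\|d\|^{2+a},
\qquad \theta=\frac{a+b}{2+a}.
$$
The *cubic case* $a=1$, $b=0$, $\theta=1/3$ is that of [7]. The case $a=0$, $b=1/2$ is the gradient regularization used in [16]. For $g_k\ne0$, the unique minimizer $d_k$ of $m_k$ is characterized by
$$
(H_k+\lambda_kI)d_k=-g_k,\qquad \lambda_k=\sigma_k\|d_k\|^a\|g_k\|^b. \tag{2.2}
$$
With $\Delta_k(\alpha)=m_k(0)-m_k(\alpha d_k)$, the Armijo test is
$$
f(x_k+\alpha d_k)\le f(x_k)-\mu\Delta_k(\alpha). \tag{2.3}
$$
Let $G_k=-g_k^Td_k=d_k^TH_kd_k+\lambda_k\|d_k\|^2$. Direct substitution gives
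$$
\alpha(1-\alpha/2)G_k\le\Delta_k(\alpha)\le\alpha G_k,\qquad 0<\alpha\le1. \tag{2.4}
$$
We use no other property of $\Delta_k$, so the classical choice $\Delta_k(\alpha)=\alpha G_k$ is also covered.

**Algorithm A.**

0. Choose $x_0$, $\mu\in(0,1/2)$ and $0<\tau_1\le\tau_2<1$. Set $k=0$.
1. Stop if $g_k=0$. Otherwise choose $\sigma_k>0$ and then $H_k\succeq0$.
2. Compute $d_k$ from (2.2), and set $\alpha=1$.
3. While (2.3) fails, replace $\alpha$ by any number in $[\tau_1\alpha,\tau_2\alpha]$.
4. Set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$. Increase $k$ and return to Step 1.

**Remark 2.1.** Formula (2.10) of [7] is printed with $m_k(d_k)$ in place of $m_k(\alpha d_k)$. We use the scaled model, as in the proof of [7, Lemma 3.3] and in [5, (2.14)]. With the unscaled test, backtracking need not terminate; see Example 4.1.

## 3. Local Convergence Rate

**Assumptions A.** The conditions on $H_k$ are required only for iterates in a fixed neighborhood of $0$.

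**(A1)** The function $f:\mathbb R^n\to\mathbb R$ is $C^2$ near $0$, with $f(0)=0$, $\nabla f(0)=0$ and $W:=\nabla^2f(0)\succ0$. If $b=1$, we also require $\inf_{\|x\|\ge t}f(x)>0$ for every $t>0$.

**(A2)** $0<\sigma_{\min}\le\sigma_k\le\sigma_{\max}$ and $0\preceq H_k\preceq M_HI$.

**(A3)** There are a subspace $K$ with $\{0\}\ne K\ne\mathbb R^n$ and constants $\kappa,L>0$ such that
$$
\|PH_kP\|\le L\|x_k\|^2,\qquad QH_kQ\succeq\kappa Q,
$$
where $P$ is the orthogonal projector onto $K$ and $Q=I-P$.

In the cubic case, (A1) and (A2) are the reduced form of Assumptions L of [7] without (L5), except that convergence is not assumed. Any rule for $\sigma_k$ that respects (A2) is allowed. Condition (A3) is used only for lower bounds. It holds, for example, when $H_k$ is constant, singular and nonzero.

Fix a closed ball $\mathcal B$ about $0$ on which $\frac12W\preceq\nabla^2f\preceq2W$. We take $\|x_0\|\le\varrho$ with $\varrho$ small, and write $o(1)$ for a quantity that tends to zero uniformly as $\varrho\to0$. Define
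$$
e_k=\sqrt{f(x_k)},\qquad \delta_k=\|d_k\|,\qquad s_k=\frac{G_k}{\delta_k},\qquad \hat\alpha_k=\frac{G_k}{d_k^TWd_k}.
$$
On $\mathcal B$ we have $e_k\asymp\|x_k\|\asymp\|g_k\|$. Within one iteration we omit the index $k$ and write $+$ for $k+1$.

The four lemmas below concern an iterate $x\in\mathcal B$ with $0<e\le e_0$. The main results are Theorems 3.5–3.7.

**Lemma 3.1.** *Suppose that (A1) and (A2) hold. Then $\lambda=o(1)$, $\lambda\asymp\delta^ae^b$, and*
$$
e\lesssim\delta\lesssim e^{\frac{1-b}{1+a}},\qquad
e^{1+\theta}\lesssim\frac{e^2}{\delta}+\lambda\delta\lesssim s\lesssim e,\qquad
\hat\alpha\asymp\frac s\delta\lesssim1. \tag{3.1}
$$

*Proof.* From (2.2), $\lambda\asymp\delta^ae^b$ and $\lambda\delta\le\|g\|\le(M_H+\lambda)\delta$. Hence
$$
\lambda^{1+a}\le\sigma\|g\|^{a+b},\qquad \sigma\delta^{1+a}\le\|g\|^{1-b}.
$$
These inequalities give the assertions on $\lambda$ and $\delta$.

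Next, $G\ge\lambda\delta^2$, $G\ge\|g\|^2/(M_H+\lambda)$ and $G\le\|g\|\delta$. Thus $e^2/\delta+\lambda\delta\lesssim s\lesssim e$. If $\delta\le e^{1-\theta}$, then $e^2/\delta\ge e^{1+\theta}$. Otherwise $\lambda\delta\asymp\delta^{1+a}e^b\ge e^{1+\theta}$, because
$$
(1+a)(1-\theta)+b=1+\theta. \tag{3.2}
$$
Finally, $\hat\alpha\asymp G/\delta^2=s/\delta\lesssim e/\delta\lesssim1$. □

**Lemma 3.2.** *Suppose that (A1) and (A2) hold, and let $0<\alpha\le1$.*

*(i) If $\alpha\le(2(1-\mu)-o(1))\hat\alpha$, then (2.3) holds.*

*(ii) If (2.3) holds, then $x+\alpha d\in\mathcal B$, $\alpha\le(2-\mu/2)\hat\alpha$, and*
$$
\nabla f(x+\alpha d)=g+\alpha(W+o(1))d. \tag{3.3}
$$

*(iii) If (2.3) holds and $\alpha\gtrsim\hat\alpha$, then*
$$
\alpha\delta\asymp s,\qquad f(x)-f(x+\alpha d)\asymp s^2. \tag{3.4}
$$
*In particular, (3.4) holds for the step size of Algorithm A.*

*Proof.* If $\alpha\le2\hat\alpha$, then $\alpha\delta\lesssim e$, so the segment from $x$ to $x+\alpha d$ lies within $O(\varrho)$ of $0$. The same is true if (2.3) holds. Indeed, the trial point then has a smaller function value than $x$. It belongs to $\mathcal B$ because $\delta=o(1)$ when $b<1$, and by (A1) when $b=1$.

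In both cases the Hessian equals $W+o(1)$ on the segment. This gives (3.3) and
$$
f(x)-f(x+\alpha d)=\alpha G\Big(1-(1+o(1))\frac{\alpha}{2\hat\alpha}\Big).
$$
Since $\alpha G/2\le\Delta(\alpha)\le\alpha G$, assertions (i) and (ii) follow. For an accepted step the decrease lies between $\mu\alpha G/2$ and $\alpha G$, which proves (3.4).

By (i), Algorithm A returns either $\alpha=1\gtrsim\hat\alpha$ or
$$
\alpha\ge\big(2(1-\mu)\tau_1-o(1)\big)\hat\alpha. \tag{3.5}
$$
This proves the last assertion. □

By induction, the iterates remain in $\mathcal B$ and $e_k$ decreases.

Under (A3), let $S$ be the positive definite operator $PW|_K$ on $K$. For $v\in K$, put $|v|=(v^TS^{-1}v)^{1/2}$. Define
$$
v_k=Pg_k,\qquad y_k=|v_k|,\qquad \nu=\min\{1,a+b\}.
$$
Note that $\theta<\nu$. We call an iteration *stiff* if $y\ge R_0e^{1+\nu}$, where $R_0$ is a large constant. For stiff iterations, $o(1)$ refers to $\varrho\to0$ and $R_0\to\infty$. Implied constants do not depend on $R_0$ or $\varrho$. In applications we fix $R_0$ and then decrease $\varrho$ as needed.

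**Lemma 3.3.** *Suppose that (A1)–(A3) hold. Then*
$$
\|HP\|\lesssim e,\qquad \|Qd\|\lesssim e,\qquad v=-\lambda Pd+O(e^2). \tag{3.6}
$$
*In a stiff iteration,*
$$
e=o(\delta),\qquad \hat\alpha=o(1),\qquad y\asymp\delta^{1+a}e^b,\qquad s\asymp y+\frac{e^2}{\delta}. \tag{3.7}
$$

*Proof.* Since $H\succeq0$, we have $\|HP\|^2\le\|H\|\,\|PHP\|\lesssim e^2$. Projecting (2.2) gives
$$
(QHQ+\lambda I)Qd=-Qg-QHPd,\qquad v=-\lambda Pd-PHPd-PHQd. \tag{3.8}
$$
As $\delta\lesssim1$, the first equation gives $\|Qd\|\lesssim e$. The second then completes (3.6).

In a stiff iteration $y\ge R_0e^2$, so $y\asymp\lambda\|Pd\|\lesssim\delta^{1+a}e^b$. Therefore
$$
(\delta/e)^{1+a}\gtrsim R_0e^{\nu-a-b}\ge R_0.
$$
It follows that $e=o(\delta)$, $\|Pd\|\asymp\delta$, $y\asymp\lambda\delta$ and $\hat\alpha\lesssim e/\delta=o(1)$. Finally,
$$
G=-v^TPd-g^TQd\lesssim y\delta+e^2.
$$
Together with (3.1), this gives the estimate for $s$. □

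The next lemma bounds the oscillating component $v$ from both sides.

**Lemma 3.4.** *Suppose that (A1)–(A3) hold. There are constants $q\in(0,1)$ and $C>0$ with the following property. If the iteration is stiff and $x_+=x+\alpha d$, where $\hat\alpha/2\le\alpha\le1$ satisfies (2.3), then*
$$
y_+\le qy+C\frac{e^2}{\delta}, \tag{3.9}
$$
$$
\|v_+\|\delta\ge g_+^Td+\frac\kappa2\|Qd\|^2-C(se+e^2\delta^2). \tag{3.10}
$$

*Proof.* Put $p=Pd$. Since $\alpha\delta\asymp s$ and $\|Qd\|=o(\delta)$, equation (3.3) gives
$$
v_+=v+\alpha Sp+o(s).
$$
We have $v^Tp=-G-g^TQd=-G+O(e^2)$. Also, by Lemma 3.2(ii),
$$
\alpha p^TSp=(1+o(1))\alpha d^TWd\le(2-\mu/4)G.
$$
Consequently,
$$
|v+\alpha Sp|^2=y^2+2\alpha v^Tp+\alpha^2p^TSp\le y^2-\frac\mu4\alpha G+O(\alpha e^2).
$$
Here $\alpha G\asymp s^2$, $\alpha e^2\asymp se^2/\delta$ and $|v+\alpha Sp|\lesssim s$. Young's inequality therefore yields constants $c',C'>0$ such that
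$$
y_+^2\le y^2-c's^2+C'(e^2/\delta)^2.
$$
Since $s\gtrsim y$, we obtain (3.9).

For (3.10), write
$$
v_+^Tp=g_+^Td-g^TQd-(g_+-g)^TQd.
$$
The last term is $O(se)$. By (2.2), $H\succeq0$ and (A3),
$$
\begin{aligned}
-g^TQd&\ge(Qd)^TH(Qd)+p^TH(Qd)\\
&\ge\tfrac12(Qd)^TH(Qd)-\tfrac12p^THp\\
&\ge\tfrac\kappa2\|Qd\|^2-O(e^2\delta^2).
\end{aligned}
$$
The inequality $v_+^Tp\le\|v_+\|\delta$ completes the proof. □

**Theorem 3.5.** *Suppose that (A1) and (A2) hold. If $x_0\ne0$ is sufficiently close to $0$, then all iterates of Algorithm A satisfy*
$$
\|x_k\|\lesssim\big(\|x_0\|^{-2\theta}+k\big)^{-1/(2\theta)}.
$$
*In the cubic case, $\|x_k\|=O(k^{-3/2})$.*

*Proof.* By (3.1) and (3.4), $e_k^2-e_{k+1}^2\gtrsim e_k^{2+2\theta}$. If $e_{k+1}=0$, the algorithm stops at $0$. Otherwise, convexity of $t\mapsto t^{-\theta}$ gives
$$
e_{k+1}^{-2\theta}-e_k^{-2\theta}\ge\theta e_k^{-2-2\theta}(e_k^2-e_{k+1}^2)\gtrsim1.
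$$
Summation proves the result. □

**Theorem 3.6.** *Suppose that (A1)–(A3) hold and $2(1-\mu)\tau_1>1$. There are $R,\varrho>0$ such that every run of Algorithm A starting in*
$$
\mathcal S=\big\{x:\ 0<\|x\|\le\varrho,\ \ \min\{\|Qx\|,\|P\nabla f(x)\|\}\ge R\|x\|^{1+\theta}\big\}
$$
*is infinite and satisfies, for all $k\ge0$,*
$$
\big(\|Qx_0\|^{-2\theta}+k\big)^{-1/(2\theta)}\lesssim\|x_k\|\lesssim\big(\|x_0\|^{-2\theta}+k\big)^{-1/(2\theta)}. \tag{3.11}
$$
*The unit step is never accepted, and $\alpha_k\asymp1/k$ for large $k$. The complement of $\mathcal S$ occupies a fraction $O(t^\theta)$ of the volume of the ball $\|x\|\le t$ as $t\to0$.*

*Proof.* We first show that every iteration is stiff. Put $\eta=(1-\mu)\tau_1-1/2>0$. In a stiff iteration, $\alpha\le2\hat\alpha<1$, so (3.5) applies. By (3.3),
$$
g_+^Td=-G+(1+o(1))\alpha d^TWd\ge\eta G.
$$
Both error terms in (3.10) are $o(G)$, because
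$$
se=G\,e/\delta,\qquad e^2\delta^2\lesssim e^2\delta\lesssim e^{1-\theta}G.
$$
Hence $y_+\gtrsim s\gtrsim e^{1+\theta}$, and in particular $g_+\ne0$. As $e_+\le e$, there is a constant $c_0>0$ such that
$$
y_k\ge c_0e_k^{1+\theta} \tag{3.12}
$$
whenever iteration $k-1$ is stiff. For large $R$, (3.12) also holds at $k=0$. Since $\theta<\nu$, (3.12) implies that iteration $k$ is stiff when $\varrho$ is small. Thus (3.12) holds for all $k$, and no unit step is accepted.

From (3.2), (3.7) and (3.12), we obtain $\delta\gtrsim e^{1-\theta}$ and $s\asymp y$. Therefore $\alpha\|Qd\|\lesssim se/\delta\lesssim ye^\theta$. Together with (3.9), this gives
$$
y_{k+1}\le qy_k+C_1e_k^{1+\theta},\qquad
\|Qx_{k+1}\|\ge\|Qx_k\|-C_2y_ke_k^\theta. \tag{3.13}
$$
Define
$$
U_k=\|Qx_k\|-Dy_ke_k^\theta,\qquad D=\frac{C_2+1}{1-q}.
$$
Since $y_0\lesssim\|x_0\|$, we have $U_0\ge\frac12\|Qx_0\|$ for large $R$. Using (3.13) and $e_{k+1}\le e_k$, we find
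$$
U_{k+1}\ge U_k+y_ke_k^\theta-DC_1e_k^{1+2\theta}. \tag{3.14}
$$

Suppose that $U_k>0$. The identity $v=SPx+PWQx+o(e)$ implies
$$
e_k\lesssim\|Qx_k\|+y_k\lesssim U_k+y_k.
$$
If $y_k\ge U_k$, then $e_k\lesssim y_k$, and (3.14) gives $U_{k+1}\ge U_k$ for small $\varrho$. If $y_k<U_k$, then $e_k\lesssim U_k$. In either case,
$$
U_{k+1}\ge U_k(1-CU_k^{2\theta})>0,
$$
where we used that $U_k\le\|x_k\|$ is small. It follows that $U_{k+1}^{-2\theta}\le U_k^{-2\theta}+C'$. Induction and $\|x_k\|\ge U_k$ prove the lower bound in (3.11). The upper bound is Theorem 3.5.

For large $k$ we now have $e_k\asymp k^{-1/(2\theta)}$. Iterating the first inequality in (3.13) gives $y_k\lesssim e_k^{1+\theta}$ for large $k$. With (3.7) and (3.12), this yields $\delta_k\asymp e_k^{1-\theta}$ and
$$
\alpha_k\asymp s_k/\delta_k\asymp e_k^{2\theta}\asymp1/k.
$$

Finally, let $t\le\varrho$. A point of the ball $\|x\|\le t$ outside $\mathcal S$ satisfies $\|Qx\|<Rt^{1+\theta}$ or $\|P\nabla f(x)\|<Rt^{1+\theta}$. Both projectors are nonzero, and $\nabla f$ is bi-Lipschitz on $\mathcal B$. Each of these two subsets of the ball therefore has volume $O(t^{n+\theta})$. □

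The preceding proof uses the fact that the accepted step passes the minimizer along the line. Stopping exactly at that minimizer gives the same rate.

**Theorem 3.7.** *Consider the cubic case under (A1)–(A3), and let $\alpha_k$ minimize $f(x_k+\alpha d_k)$ over $(0,1]$.*

*(i) There are $R,\varrho>0$ such that $\|x_k\|\asymp(\|x_0\|^{-2/3}+k)^{-3/2}$ for every starting point in*
$$
\mathcal C=\big\{x:\ 0<\|x\|<\varrho,\ \ R\|x\|^2<\|P\nabla f(x)\|<\|x\|/R\big\}.
$$

*(ii) Suppose also that $H_k=H(x_k)$ for a continuous function $H$. Then the fraction of starting points in the ball $\|x\|\le t$ whose iterates enter $\mathcal C$ tends to one as $t\to0$. For these points, $\|x_k\|\asymp k^{-3/2}$ for large $k$.*

*Proof.* Here $\delta=o(1)$, so (3.3) holds for all $\alpha\in(0,1]$. In a stiff iteration the minimizing step is therefore $\alpha=(1+o(1))\hat\alpha<1$, and $g_+^Td=0$. Since $\mu<1/2$, this step satisfies (2.3). Thus (3.4) and Lemma 3.4 apply.

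(i) Put
$$
Y=\frac{y}{e^{4/3}},\qquad T=e^{1/3}\big(Y+Y^{-1/2}\big)=\frac ye+\frac e{\sqrt y}.
$$
Suppose that $T\le\bar T$, where $\bar T$ is a sufficiently small constant. Then the iteration is stiff, and
$$
\delta\asymp\sqrt y,\qquad s\asymp eT,\qquad e^2-e_+^2\asymp e^2T^2. \tag{3.15}
$$
Since $y\le\bar Te$, we have $\|Qg\|\asymp e$. The first equation of (3.8), in which $\|QHPd\|\lesssim e\delta=o(e)$, gives $\|Qd\|\gtrsim e$. Hence (3.10) yields $y_+\gtrsim e^2/\delta$.

By (3.15), $e_+/e$ is as close to one as we wish. Using also (3.9), we obtain constants $c_3,C_3>0$ and $q_1\in(q,1)$ with
$$
c_3Y^{-1/2}\le Y_+\le q_1Y+C_3Y^{-1/2}. \tag{3.16}
$$
Set
$$
A=\max\Big\{1,\frac{2C_3}{1-q_1}\Big\},\qquad q_2=\frac{1+q_1}2,\qquad Z=\max\{Y,AY^{-1/2}\}\ge1.
$$
Then (3.16) gives $Y_+\le q_2Z$ and
$$
AY_+^{-1/2}\le Ac_3^{-1/2}Z^{1/4}\le\max\{q_2Z,B\}
$$
for a suitable constant $B$. Thus, if $T_j\le\bar T$ for all $j<k$, then
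$$
Z_k\le\max\{q_2^kZ_0,B\},\qquad T_k\le2e_0^{1/3}Z_k\le2\max\{AT_0,Be_0^{1/3}\}.
$$
For $x_0\in\mathcal C$, with $R$ large and $\varrho$ small, the last expression is at most $\bar T$. These estimates therefore hold for all $k$.

By (3.15), $e_{k+1}^{-2/3}-e_k^{-2/3}\asymp e_k^{-2/3}T_k^2\asymp Z_k^2$. Summation gives
$$
k\lesssim e_k^{-2/3}-e_0^{-2/3}\lesssim Z_0^2+k\lesssim e_0^{-2/3}+k,
$$
which proves (i).

(ii) Fix $z_0$ with $Qz_0\ne0$ and $u_0:=PWz_0\ne0$. Start from $x_0=tz_0$ and let $t\to0$. In this part, constants may depend on $z_0$.

Suppose that $x_j/t\to z_j$ and $u_j:=PWz_j\ne0$. Then iteration $j$ is stiff for small $t$, and Lemma 3.3 gives $\delta_j\asymp\sqrt t$ and $d_j/\delta_j\to-u_j/\|u_j\|$. Hence
$$
\frac{x_{j+1}}t\to z_{j+1}=z_j-\frac{u_j^Tu_j}{u_j^TSu_j}u_j.
$$
This is exact steepest descent for $\frac12z^TWz$ on $z_0+K$. In particular, $Qz_j=Qz_0$.

Assume first that $u_0$ is not an eigenvector of $S$. We have $u_{j+1}=0$ only if $u_j$ is an eigenvector. For $j\ge1$, the vector $u_j$ is orthogonal to $u_{j-1}$ and lies in the span of $u_{j-1}$ and $Su_{j-1}$. If it were an eigenvector, it would be orthogonal to that whole span, which is impossible. Thus no $u_j$ vanishes. Since steepest descent converges, some $j$ satisfies $0<\|u_j\|<\|z_j\|/R$. Then $x_j\in\mathcal C$ for small $t$. This covers almost every $z_0$ unless $S$ is a multiple of the identity.

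If $S$ is a multiple of the identity, then $z_1=z_0-S^{-1}PWz_0$ and $u_1=0$. So $\|x_1\|\asymp t$ and $\|Pg_1\|=o(t)$. By (3.8), $Qd_0/t\to-H(0)^\dagger Wz_0$, where $\dagger$ denotes the pseudoinverse. Since $g_1^Td_0=0$,
$$
\|Pg_1\|\delta_0\ge|g_1^TQd_0|=t^2\big(|\psi(z_0)|+o(1)\big),\qquad
\psi(z_0)=(Wz_1)^TH(0)^\dagger Wz_0.
$$
As $z_1$ is linear in $z_0$, the function $\psi$ is a quadratic form on $\mathbb R^n$. It is positive at the nonzero points of $\ker(PW)$, so it is nonzero almost everywhere. Where it is nonzero, $\|Pg_1\|\gtrsim t^{3/2}$, and hence $x_1\in\mathcal C$ for small $t$.

We have shown that, for almost every $z_0$, the run from $tz_0$ enters $\mathcal C$ for all small $t$. Dominated convergence on the unit ball proves (ii). □

We next identify when linear convergence holds.

**Corollary 3.8.** *Suppose that (A1) and (A2) hold, and run Algorithm A from a point sufficiently close to $0$.*

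*(i) Let $H_k=H(x_k)$, where $H$ is $C^2$ and positive semidefinite near $0$. If $H(0)$ is positive definite or zero, the convergence is at least linear. In every other case (A3) holds with $K=\ker H(0)$.*

*(ii) Let $\omega$ be the smallest eigenvalue of $W$. The convergence of an infinite run is at least linear if*
$$
\limsup_{k\to\infty}\frac{\|(H_k+\lambda_kI-W)d_k\|}{\|d_k\|}<\omega. \tag{3.17}
$$

*Proof.* By (3.4), linear convergence follows if $s_k/e_k$ is eventually bounded away from zero. If $H(0)\succ0$ or (3.17) holds, then $G_k/\delta_k^2$ is eventually bounded away from zero. This suffices because $\delta_k\gtrsim e_k$.

For $p\in\ker H(0)$, the function $p^TH(x)p$ is nonnegative and vanishes at $0$. It is therefore $O(\|x\|^2\|p\|^2)$. With continuity of $H$, this proves (A3) when $H(0)$ is singular and nonzero. If $H(0)=0$, it gives $\|H_kd_k\|\lesssim e_k^2$. Then $s_k\ge\lambda_k\delta_k\ge\|g_k\|-\|H_kd_k\|\gtrsim e_k$. □

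Condition (L5) of [7] implies that the upper limit in (3.17) is zero.

The parameter update in [7] is driven by $\rho_k=(f(x_k)-f(x_{k+1}))/\Delta_k(1)$. In the runs of Theorem 3.6 we have $\rho_k\le2\alpha_k\to0$. The ratio thus detects the difficulty, but the bound $\sigma_{\max}$ prevents a sufficient response. The usual counting argument for ARC shows that an unbounded update restores linear convergence, still with one subproblem per iteration.

**Theorem 3.9.** *Consider the cubic case under (A1), with $0\preceq H_k\preceq M_HI$. Fix $\eta_1,\gamma_0\in(0,1)$, $1<\gamma\le\gamma_2$ and $\sigma_0\ge\sigma_{\min}>0$. Suppose that*
$$
\sigma_{k+1}\in
\begin{cases}
[\gamma\sigma_k,\gamma_2\sigma_k],&\rho_k<\eta_1,\\
[\max\{\sigma_{\min},\gamma_0\sigma_k\},\sigma_k],&\rho_k\ge\eta_1.
\end{cases}
$$
*Then Algorithm A converges at least linearly from every point sufficiently close to $0$.*

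*Proof.* Since $\delta^2\le\|g\|/\sigma_{\min}$ and $e_k$ decreases, all trial points lie in $\mathcal B$. Therefore
$$
f(x)-f(x+d)\ge G-\|W\|\delta^2\ge(1-\|W\|/\lambda)G.
$$
When $\lambda$ exceeds a fixed constant, it follows that $\alpha=1$ and $\rho\ge\eta_1$. Also, (2.2) gives
$$
\lambda^2\le\sigma\|g\|\le\lambda(M_H+\lambda).
$$
Thus $\sigma_k$ increases only when $\sigma_ke_k\lesssim1$. Consequently $\sigma_ke_k$ is bounded, and so is $\lambda_k$. It follows that $G_k\gtrsim e_k^2$. Each iteration with $\rho_k\ge\eta_1$ therefore reduces $e_k$ by a fixed factor $\bar q<1$.

If $j$ of the first $k$ iterations are of this kind, then
$$
e_k\le\bar q^{\,j}e_0,\qquad e_k\lesssim\sigma_k^{-1}\le\sigma_0^{-1}\gamma^{-(k-j)}\gamma_0^{-j}.
$$
Choose $t\in(0,1)$ with $\gamma^{1-t}\gamma_0^t>1$. Use the first bound if $j\ge tk$, and the second otherwise. □

## 4. Examples

The examples are analytic rather than numerical. Each becomes an instance of (2.1) after adding one variable constrained to be zero. The first three concern the cubic case.

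**Example 4.1 (No step size rule improves the worst case).** Let $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$. Given $x_k\ne0$ and any $\sigma_k>0$, let $\lambda>0$ solve
$$
\lambda^3(1+\lambda)=\sigma_k^2\|x_k\|^2.
$$
Choose a unit vector $z$ with $(z^Tx_k)^2=\frac{1+\lambda}{1+2\lambda}\|x_k\|^2$, and set $H_k=zz^T$. The vector $d=-(H_k+\lambda I)^{-1}x_k$ satisfies
$$
\|d\|^2=\frac{\|x_k\|^2}{\lambda(1+\lambda)},\qquad -x_k^Td=\frac{2\|x_k\|^2}{1+2\lambda}.
$$
Hence $\sigma_k\|d\|=\lambda$, so $d=d_k$. For every real $\alpha$,
$$
\|x_k+\alpha d_k\|^2\ge\|x_k\|^2-\frac{G_k^2}{\delta_k^2}=\frac{\|x_k\|^2}{(1+2\lambda)^2}.
$$
Since $(1+2\lambda)^{2/3}\le1+\frac43\lambda$ and $\lambda\le(\sigma_k\|x_k\|)^{2/3}$, every choice of step sizes gives
$$
\|x_k\|\ge\Big(\|x_0\|^{-2/3}+\frac43\sum_{j<k}\sigma_j^{2/3}\Big)^{-3/2}. \tag{4.1}
$$
Thus the cubic case of Theorem 3.5 is sharp for all $\mu,\tau_1,\tau_2$, and (L1)–(L4) of [7] cannot imply a better rate. Moreover, linear convergence in this example forces $\max_{j<k}\sigma_j$ to grow geometrically.

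The decrease along the line is at most $G_k^2/(2\delta_k^2)\le\lambda G_k$. If $\lambda<\mu/2$, this is less than $\mu\Delta_k(1)$. No step then passes the unscaled test discussed in Remark 2.1.

**Example 4.2 (The constant in (3.17) is sharp).** For $0<\omega\le1$, let
$$
f(\xi,\zeta)=\tfrac12(\xi^2+\omega\zeta^2),\qquad H_k=\operatorname{diag}(1,0).
$$
Assume (A2) and $2(1-\mu)\tau_1>1$. For $x_0\in\mathcal S$, Theorem 3.6 gives $\|x_k\|\asymp k^{-3/2}$ for large $k$. On the other hand, $\|H_k-W\|=\omega$ and $\lambda_k\to0$, so the upper limit in (3.17) is at most $\omega$.

The relative error $\|H_k-W\|/\|W\|=\omega$ can be arbitrarily small. Nevertheless, discarding this approximation and taking $H_k=0$ gives linear convergence, by Corollary 3.8.

**Example 4.3 (The backtracking threshold cannot be lowered).** Take $\omega=1$ in Example 4.2, but now let $\tau_1<\tau_2$ and $2(1-\mu)\tau_1<1$. We show that, for large $R$ and small $\varrho$, every $x_0=(\xi,\zeta)\in\mathcal S$ admits a quadratically convergent run.

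We have $d_0=-(\xi/(1+\lambda),\zeta/\lambda)$, so $\sigma\delta^2=\lambda\delta\ge|\zeta|\ge R\|x_0\|^{4/3}$. Therefore $\lambda\delta^2\gtrsim R^{3/2}\|x_0\|^2$, and
$$
\hat\alpha=\lambda+\frac{\xi^2}{(1+\lambda)^2\delta^2}=\big(1+O(R^{-3/2})\big)\lambda.
$$
The step $\alpha=\lambda\le\hat\alpha$ passes (2.3). By (2.4), any accepted step satisfies $\alpha(1-\mu\hat\alpha)\le2(1-\mu)\hat\alpha$. Hence every $\alpha\in[\lambda/\tau_1,1]$ is rejected.

Since $\tau_1<\tau_2$, the intervals $[\tau_1^l,\tau_2^l]$, $l\ge1$, cover all sufficiently small positive numbers. The backtracking can therefore reach $\lambda/\tau_1$ and then choose $\lambda$. This places $x_1$ on the $\xi$-axis. All later iterates stay on that axis, $\hat\alpha_k=1+\lambda_k$, and the unit step is accepted. Thus, for $k\ge1$,
$$
\|x_{k+1}\|=\sigma_k\delta_k^2\le\sigma_{\max}\|x_k\|^2.
$$
The behavior on the axis also shows that some starting points must be excluded in Theorem 3.6.

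**Example 4.4 (Levenberg–Marquardt steps).** Let $F:\mathbb R^n\to\mathbb R^l$ be $C^2$ with Jacobian $J$, and suppose that $f=\frac12\|F\|^2-\frac12\|F(0)\|^2$ satisfies (A1). Take $H_k=J(x_k)^TJ(x_k)$. If $0<\operatorname{rank}J(0)<n$, then (A3) holds with $K=\ker J(0)$, because
$$
\|PH_kP\|=\|J(x_k)P\|^2=O(\|x_k\|^2).
$$
Rank deficiency is automatic when $l\le n$ and $F(0)\ne0$, since $J(0)^TF(0)=0$.

Assume (A2), $2(1-\mu)\tau_1>1$ and $x_0\in\mathcal S$. For the damping $\lambda_k=\sigma_k\|J(x_k)^TF(x_k)\|^b$ with $0<b\le1$, Theorem 3.6 gives
$$
\|x_k\|\asymp k^{-1/b}\quad\text{for large }k.
$$
An instance satisfying (A1) for all these $b$ is $F(\xi,\zeta)=(\xi,\,1+\zeta^2/2)$. In particular, $b=1/2$ gives order $k^{-2}$, whereas cubic regularization gives $k^{-3/2}$ on the same problem.

## 5. Conclusion

For linear constraints and feasible starting points, the worst-case local rate of the algorithm of [7] without the Dennis–Moré condition is exactly $k^{-3/2}$. For a smooth approximation that is singular and nonzero at the solution, this is also the rate from most nearby points, under exact line search or backtracking with $2(1-\mu)\tau_1>1$. The loss of linear convergence comes from combining semidefinite approximations with a bounded regularization parameter. Letting the parameter grow geometrically after poor steps removes it.

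Two questions are not settled here. For a fixed backtracking factor at most $1/(2-2\mu)$, which includes halving, we have determined the worst-case rate but not the typical one. For nonlinear constraints the filter becomes active, and we claim no upper bound.
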